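# On the Cost of Truncation in Optimistic Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Monte Carlo optimistic policy iteration for finite Markov decision problems with discount factor $\alpha$ and costs in $[0,1]$, when each trajectory is cut off after $N$ stages and its tail is discarded. For the synchronous method, we show that the worst-case asymptotic loss per stage is exactly

$$\min\{\alpha,\ \alpha^{N+1}+\alpha^{N+2}+\cdots+\alpha^{2N}\}.$$

The loss can therefore be nearly maximal while $\alpha^N$ is arbitrarily small. The iterates can also fail to converge. For $\alpha\ge0.99$ and $\alpha^N\le0.01$, we give two further lower bounds of the same order. One holds from every initial condition, under a fixed tie-breaking rule. The other holds, with sample averaging, for every estimator that is a function of the $N$ observed costs and is exact on constant cost sequences. In contrast, Boltzmann action selection has loss at most $\alpha^{N+1}$ plus a term proportional to the temperature.

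**Keywords:** Markov Decision Problem, Optimistic Policy Iteration, Monte Carlo, Truncation, Lower Bounds, Fictitious Play.

## 1. Introduction

This paper concerns learning methods that estimate the cost of a policy by simulation, and revise the policy before the estimates have settled. Tsitsiklis (2002) proved that the basic Monte Carlo method of this kind converges to the optimal cost-to-go function of a discounted problem, provided that all states start trajectories equally often. Later work has treated stochastic shortest path problems (Chen, 2018; Liu, 2021) and has examined the assumption of equal frequencies, with both positive results and counterexamples (Chen, 2026; Oliviers & Vinnicombe, 2026a,b).

We keep the frequencies equal and examine a different idealization, the use of infinitely long trajectories. The first remedy suggested by Tsitsiklis (2002, Section 6) is to stop after $N$ stages, with $\alpha^N$ close to zero. With costs in $[0,1]$, each estimate is then biased by at most a fraction $\alpha^N$ of the largest possible cost-to-go. One might expect the policies to be suboptimal by a similar fraction, as they are in rolling horizon control (Hernández-Lerma & Lasserre, 1990).

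The general bound for approximate policy iteration (Bertsekas & Tsitsiklis, 1996, Prop. 6.2) instead allows a fraction of order $\alpha^N/(1-\alpha)^2$. That bound is tight when an adversary chooses the evaluation errors (Bertsekas & Tsitsiklis, 1996, Example 6.4; Lesner & Scherrer, 2013), and its dependence on the horizon is tight under state aggregation (Russo, 2020). These are the closest earlier lower bounds that we know. They do not decide our question, because the truncation error is dictated by the policy being simulated, and because a method with diminishing stepsizes averages its errors over many policies.

In this paper, we find the exact answer for the synchronous method, for every $\alpha$ and $N$. The worst-case fraction is $\min\{\alpha,\alpha^{N+1}+\cdots+\alpha^{2N}\}$, and it is approached by deterministic problems, with sample averaging and zero initial estimates. Thus $\alpha^N$ must be small *compared with* $1-\alpha$. For example, if $\alpha=0.999$ and $N=6900$, the bias is at most about $0.1\%$ of the range of costs, yet all policies generated after some time can lose more than $99.8\%$ of that range at a fixed state. The proof makes the truncated method carry out fictitious play in a matrix game. The same device shows that the iterates need not converge.

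For $\alpha\ge0.99$ and $\alpha^N\le0.01$, we then obtain lower bounds of the same order for arbitrary initial conditions, and for a general class of estimators based on the $N$ observed costs. Finally, we show that the amplification comes from greedy policy selection, and disappears under Boltzmann selection at a small positive temperature.

## 2. Preliminaries

We mostly use the notation of Tsitsiklis (2002). There are $n$ states, each with finitely many actions. Action $u$ at state $i$ has transition probabilities $p_{ij}(u)$ and cost $g(i,u)\in[0,1]$. The discount factor is $\alpha\in(0,1)$, and we write $H=1/(1-\alpha)$. A policy $\mu$ has transition matrix $P_\mu$, cost vector $g_\mu$, and cost-to-go $J^\mu=\sum_{k\ge0}\alpha^kP_\mu^kg_\mu$. The optimal cost-to-go is $J^*$. The *loss* of $\mu$, measured per stage, is

$$\ell(\mu)=(1-\alpha)\max_i\big(J^\mu(i)-J^*(i)\big)\in[0,1].$$

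Let $T_\mu J=g_\mu+\alpha P_\mu J$ and $TJ=\min_\mu T_\mu J$. Minima, inequalities and limits of vectors are componentwise, and $e$ is the vector of ones. Both operators are monotone maximum-norm contractions, with fixed points $J^\mu$ and $J^*$. Adding $ce$ to the argument adds $\alpha ce$ to the value. Hence, if $T_\mu J\le J+ce$, then $T_\mu^{k+1}J\le T_\mu^kJ+\alpha^kce$, and summation gives

$$T_\mu^kJ\le T_\mu J+(\alpha+\cdots+\alpha^{k-1})ce\quad(k\ge1),\qquad J^\mu\le T_\mu J+\alpha Hce. \tag{1}$$

Unless stated otherwise, stepsizes are deterministic and satisfy

$$0<\gamma_t\le1,\qquad \sum_t\gamma_t=\infty,\qquad \sum_t\gamma_t^2<\infty.$$

If $v_t$ is a bounded martingale difference sequence, the recursion $y_{t+1}=(1-\gamma_t)y_t+\gamma_tv_t$ converges to zero with probability 1 (Bertsekas & Tsitsiklis, 1996, Example 4.3). Subtracting this recursion yields the following implication, valid with probability 1:

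$$y_{t+1}\le(1-\gamma_t)y_t+\gamma_t(c+v_t)\ \text{ for all large }t\quad\Longrightarrow\quad\limsup_{t\to\infty}y_t\le c. \tag{2}$$

We also cite (2) for the symmetric statement about $\liminf$. If $v_t=0$, square summability is not needed.

## 3. Optimistic Policy Iteration Using Truncated Trajectories

Fix $N\ge1$, and put

$$\eta=\alpha^N,\qquad s=\alpha+\cdots+\alpha^{N-1},$$

with $s=0$ if $N=1$. Note that $1+s=(1-\eta)H$. The expected cost of the first $N$ stages under $\mu$ is $V^\mu=T_\mu^N0$. It satisfies

$$0\le T_\mu V^\mu-V^\mu=\eta P_\mu^Ng_\mu\le\eta e. \tag{3}$$

At iteration $t$, the algorithm holds a vector $J_t$ and forms the *lookahead values*

$$q_t(i,u)=g(i,u)+\alpha\sum_jp_{ij}(u)J_t(j).$$

It chooses a greedy policy $\mu_t$, for which $\mu_t(i)$ minimizes $q_t(i,\cdot)$. The *synchronous* version simulates $N$ stages of $\mu_t$ from every state and performs the update

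$$J_{t+1}=(1-\gamma_t)J_t+\gamma_t(V^{\mu_t}+w_t), \tag{4}$$

where the simulation noise $w_t$ is bounded and has zero mean given the past. The choice $\gamma_t=1/(t+1)$ is *sample averaging*.

The *single-state* version updates only one state, drawn uniformly and independently. It also has the form (4), with stepsize $\gamma_t/n$ and with the randomness of the selection included in the noise (Tsitsiklis, 2002, Eq. 4). This noise is bounded because $J_t$ is bounded.

We will show that the worst-case loss is

$$\Lambda=\min\{\alpha,\ \alpha\eta(1+s)\}=\min\{\alpha,\ \alpha^{N+1}+\cdots+\alpha^{2N}\}.$$

For later use, observe that $\Lambda\le\min\{1,\eta H\}$.

**Proposition 1** *For every problem and every $J_0$, both versions of the algorithm (4) satisfy $\limsup_{t\to\infty}\ell(\mu_t)\le\Lambda$, with probability 1.*

**Proof** Define noise-free averages by $K_0=0$ and $K_{t+1}=(1-\gamma_t)K_t+\gamma_tV^{\mu_t}$. Then $0\le K_t\le(1+s)e$. We first isolate the deterministic part of the argument.

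**Lemma 2** *If $T_{\mu_t}K_t-TK_t\to0$ and $\limsup_t(T_{\mu_t}K_t-K_t)\le\eta e$, then $\limsup_t\ell(\mu_t)\le\Lambda$.*

**Proof** Let $m_t=\max_i(K_t(i)-J^*(i))$, so that $TK_t\le J^*+\alpha m_te$. Fix $\epsilon>0$. For large $t$,

$$T_{\mu_t}K_t\le J^*+(\alpha m_t+\epsilon)e,\qquad T_{\mu_t}K_t\le K_t+(\eta+\epsilon)e.$$

Since $K_t\ge0$, the first part of (1) gives

$$V^{\mu_t}\le T_{\mu_t}^NK_t\le J^*+\big(\alpha m_t+\epsilon+s(\eta+\epsilon)\big)e.$$

Therefore

$$m_{t+1}\le\big(1-(1-\alpha)\gamma_t\big)m_t+\gamma_t\big(\epsilon+s(\eta+\epsilon)\big).$$

Applying (2) with stepsizes $(1-\alpha)\gamma_t$ and letting $\epsilon\to0$, we get $\limsup m_t\le s\eta H$. Also, $m_t\le(1-\eta)H$ because $J^*\ge0$. The second part of (1) gives $\ell(\mu_t)\le(1-\alpha)(\alpha m_t+\epsilon)+\alpha(\eta+\epsilon)$ for large $t$. Hence

$$\limsup_{t\to\infty}\ell(\mu_t)\le\alpha\min\{s\eta,1-\eta\}+\alpha\eta=\Lambda.\qquad\blacksquare$$

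We verify the hypotheses with the residual recursion of Tsitsiklis (2002). Let $X_t=TJ_t-J_t$. Since $T_{\mu_t}$ is affine and $\mu_t$ is greedy, (3) implies

$$X_{t+1}\le T_{\mu_t}J_{t+1}-J_{t+1}\le(1-\gamma_t)X_t+\gamma_t\big(\eta e+(\alpha P_{\mu_t}-I)w_t\big).$$

By (2), $\limsup X_t\le\eta e$. Again by (2), $J_t-K_t\to0$. Since $T_{\mu_t}J_t=TJ_t$, both hypotheses of the lemma follow. ∎

If the policies are eventually equal to some $\mu$, much more is true. In that case $J_t\to V^\mu$, so $\mu$ is greedy for $V^\mu$. Then (3) gives $V^\mu\le TV^\mu$, which implies $V^\mu\le J^*$, and (1) gives $\ell(\mu)\le\alpha^{N+1}$. The remaining $N-1$ terms in $\Lambda$ can thus arise only if the policy changes forever. Our main result is that they can all be realized.

**Proposition 3** *Let $\alpha\in(0,1)$, $N\ge1$ and $\epsilon>0$, and fix any stepsize sequence with $\gamma_0=1$. There is a deterministic problem on which the synchronous algorithm (4), started from $J_0=0$, satisfies $\ell(\mu_t)\ge\Lambda-\epsilon$ for all sufficiently large $t$, however ties are broken.*

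**Proof** The construction uses a fee that can be paid as $\eta$ now or as $1$ after $N$ stages. The lookahead value covers $N+1$ stages and is indifferent between the two, but the truncated estimate sees only the early payment. We build several routes, each of which usually defers its fees and therefore looks cheap. We arrange that a route pays early in exactly those iterations in which it looks cheapest. A state that chooses among the routes then observes a higher cost than it predicted, at every iteration.

Costs will at first be allowed to exceed 1 slightly, and will be rescaled at the end. We write $[\,\cdot\,]$ for an indicator.

*Corridors.* Fix $L\ge3$, an $L\times L$ matrix $A$ with entries in $[0,1]$, and numbers

$$\delta\in(0,1),\qquad \rho\in(0,\delta/L],\qquad b\in[0,1-\eta],\qquad \theta\in\{0,1\}.$$

A *corridor* is entered with a label $u_0\in\{1,\dots,L\}$ and is never left. At each stage $j=1,2,\dots$, one chooses an action $u_j\in\{1,\dots,L\}$. Let $(b_j,\theta_j)$ be $(b,\theta)$ for $j<N$ and $(0,0)$ for $j\ge N$. Define the early and deferred payments by

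$$\phi_j=\theta_j[u_j=u_0]+\delta A(u_{j-1},u_j),\qquad d_j=\theta_j+\delta-\phi_j+\alpha\delta\rho u_j,$$

with $d_j=0$ for $j\le0$. The cost at stage $j$ is

$$b_j+\eta\phi_j+d_{j-N}\in[0,1+3\delta].$$

The state records $\min\{j,2N\}$, the label $u_0$, and the last $N+1$ labels (or all of them, if there are fewer). This defines a finite deterministic problem. We require that at every state some action gives $\phi_j=0$.

We associate with the corridor a sequence of vectors $x_t\in\Re^L$ and actions $k_t$, for $t\ge1$. Let $x_1=0$ and

$$k_t=\arg\min_u\big(\rho u+(Ax_t)(u)\big),\qquad x_{t+1}(k)=(1-\gamma_t)x_t(k)+\gamma_t[k=k_t]. \tag{5}$$

This is a weighted form of fictitious play (Brown, 1951). Over all finite sequences of actions, the second equation produces only countably many vectors. We may therefore choose $\rho$ so that the minimizer is always unique.

**Lemma 4** *For every $t\ge1$ and every corridor state $i$,*

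$$q_t(i,u)=\alpha\eta\delta\big(\rho u+(Ax_t)(u)\big)+C_t(i),$$

*where $C_t(i)$ does not depend on $u$. In particular, $\mu_t(i)=k_t$.*

**Proof** Suppose that at stage $j$ we choose $u$, and then follow a policy $\mu$ for $N$ stages. The payments $d_{j-N},\dots,d_{j-1}$ are already determined, and $\eta\phi_j+\alpha^Nd_j=\eta(\theta_j+\delta)+\alpha\eta\delta\rho u$. Up to a term determined by the state, the discounted cost of these $N+1$ stages is therefore

$$\alpha\eta\delta\rho u+\eta\sum_{m=1}^N\alpha^m\phi_{j+m}. \tag{6}$$

Since $J_0=0$, the policy $\mu_0$ minimizes the immediate cost. It makes all early payments zero, so the sum in (6) vanishes under $\mu_0$. Under the policy that always chooses $k$, the only part of the second term that depends on $u$ is $\alpha\eta\delta A(u,k)$. Write $V^k$ for the truncated cost of this policy.

Assume that the lemma holds at iterations $1,\dots,t-1$. There is no noise and $\gamma_0=1$, so on the corridor

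$$J_t=\Big(1-\sum_kx_t(k)\Big)V^{\mu_0}+\sum_kx_t(k)V^k. \tag{7}$$

Taking the same convex combination of (6) proves the claim at iteration $t$. ∎

*Gates.* Now take $A=I$, $\theta=1$ and $L\ge\max\{3,1/\delta\}$. Any action other than $u_0$ and $u_{j-1}$ gives $\phi_j=0$, as required. With this matrix, (5) exhibits the persistent miscoordination of fictitious play noted by Fudenberg and Kreps (1993). We accumulate its effect along a chain, as errors are accumulated in Example 6.4 of Bertsekas and Tsitsiklis (1996).

Define

$$z_0=0,\qquad y_m=\min\{1+s(1-\eta),\ \alpha z_{m-1}\},\qquad z_m=y_m+s\eta.$$

Then $z_m=\min\{1+s,\ \alpha z_{m-1}+s\eta\}$, so

$$\lim_{m\to\infty}z_m=H\min\{1-\eta,\ s\eta\}. \tag{8}$$

Write $y_m=a_m+sb^{(m)}$ with $a_m\in[0,1]$ and $b^{(m)}\in[0,1-\eta]$. Put $\kappa=\eta(s+\alpha\delta)\le N$ and $\sigma=4N\delta$.

Introduce states $0,1,\dots,M$, called *gates*. Gate 0 is absorbing and has zero cost. Each gate $m\ge1$ has its own corridor, with $b=b^{(m)}$. All corridors share the other parameters, and hence the sequence (5). At gate $m$, action $u\in\{1,\dots,L\}$ costs $a_m+\kappa\rho u$ and enters the corridor with label $u$. One further action, *pass*, costs $\sigma$ and leads to gate $m-1$.

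At the corridor entrance with label $u$, we have $\alpha V^{\mu_0}=sb^{(m)}$ and

$$\alpha V^k=sb^{(m)}+\kappa[u=k]+\eta\delta(\alpha^2+\cdots+\alpha^N).$$

It follows from (7) that

$$q_t(m,u)=y_m+\kappa\big(\rho u+x_t(u)\big)+r_t,$$

where $r_t\in[0,N\delta]$ does not depend on $u$. The best entering action is thus $k_t$. Some component of $x_t$ is at most $1/L$, so

$$q_t(m,k_t)\le y_m+3N\delta. \tag{9}$$

When the gate chooses $k_t$, Lemma 4 shows that every later action of the trajectory is also $k_t$. The fees at stages $1,\dots,N-1$ are then paid early, and

$$V^{\mu_t}(m)\ge a_m+sb^{(m)}+s\eta=z_m. \tag{10}$$

We claim that $\liminf_tJ_t(m)\ge z_m$ for every $m$. This holds at gate 0. If it holds at gate $m-1$, the lookahead value of passing at gate $m$ has limit inferior at least $\sigma+\alpha z_{m-1}\ge y_m+4N\delta$. By (9), gate $m$ chooses $k_t$ for all large $t$, and (10) proves the claim at gate $m$.

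*The final choice.* Add a state with two actions. The first costs $\sigma$ and leads to gate $M$. The second costs zero and leads to a path without decisions, whose first $N$ costs are $z_M/(1+s)$ and whose later costs are all 1.

For $t\ge1$, the second action has lookahead value $\alpha z_M$. By the claim, it is chosen for all large $t$. Its true cost is $\alpha(z_M+\eta H)$, whereas passing through all the gates costs at most $\sigma H$.

All one-stage costs are at most $1+\sigma$. Dividing them by $1+\sigma$ does not change the greedy policies, because $J_0=0$. In the rescaled problem, for all large $t$,

$$\ell(\mu_t)\ge\frac{\alpha(1-\alpha)z_M+\alpha\eta-\sigma}{1+\sigma}.$$

By (8), the right-hand side tends to $\Lambda$ as $M\to\infty$ and $\delta\to0$. ∎

Propositions 1 and 3 determine how long the trajectories must be. For a fixed target loss $\epsilon\in(0,1)$ and $\alpha\to1$, the smallest sufficient $N$ is asymptotic to $H\log H$. Making $\alpha^N\le\epsilon$ takes only about $H\log(1/\epsilon)$ stages.

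In the absence of noise, neither proof uses square summability. Taking $\gamma_t=1$ shows that $\Lambda$ is also the exact worst-case asymptotic loss of ordinary policy iteration with $V^\mu$ in place of $J^\mu$. The general bound of Bertsekas and Tsitsiklis (1996), applied with evaluation error $\eta H$, gives $2\alpha\eta H^2$ for this method, whereas $\Lambda\le\alpha\eta H$.

Lemma 4 also lets us choose a game in which fictitious play cycles, as in Shapley (1964).

**Proposition 5** *For every $\alpha\in(0,1)$, $N\ge1$ and stepsize sequence with $\gamma_0=1$, there is a deterministic problem on which the synchronous iterates (4), started from $J_0=0$, do not converge.*

**Proof** Take a single corridor with $L=3$, $\theta=b=0$, $\delta=0.01$, and

$$A=\begin{pmatrix}1/4&0&1\\1&1/4&0\\0&1&1/4\end{pmatrix}.$$

The costs lie in $[0,3\delta]$. Every row contains a zero, so Lemma 4 applies. What follows is a standard argument for rock-paper-scissors games (compare Gaunersdorfer & Hofbauer, 1995).

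Suppose that the lookahead values converge. By Lemma 4, so do the differences between the components of $Ax_t$. The sum of these components is $\frac54\sum_kx_t(k)$, which tends to $\frac54$. Since $A$ is nonsingular, $x_t$ converges to a probability vector $x$.

Let $m_t$ be the minimum in (5), and let $m$ be its limit. Evaluating the next minimum at $k_t$ gives

$$m_{t+1}\le(1-\gamma_t)m_t+\gamma_t(\rho k_t+1/4),$$

so $m\le0.26$. Every $k$ with $x(k)>0$ is chosen infinitely often, and therefore satisfies $\rho k+(Ax)(k)=m$. Consequently,

$$\frac12-\frac14\sum_kx(k)^2=x^\top Ax\le0.26.$$

Thus some $k$ has $x(k)\ge0.96$, and $m\ge(Ax)(k)\ge0.24$. But the action $u$ with $A(u,k)=0$ gives $m\le0.01+0.04$, a contradiction. Hence the lookahead values do not converge, and neither does $J_t$. ∎

## 4. Other Initial Conditions and Other Estimators

The problem in Proposition 3 is large, and its analysis relies on synchronous, noise-free updates from a particular starting point. We now show that the order of magnitude does not depend on these features. The example uses chattering between two policies, a behavior known from function approximation (Bertsekas & Tsitsiklis, 1996, Section 6.4.2).

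**Proposition 6** *Suppose that $\alpha\ge0.99$ and $\alpha^N\le0.01$, and that ties are broken in favor of the action listed first. There is a problem with $\lceil H\rceil+4$ states and at most three actions per state with the following property. For every $J_0$, every stepsize sequence, and either version of (4), with probability 1, $\ell(\mu_t)\ge\Lambda/40$ for all sufficiently large $t$.*

**Proof** We begin with three states $\mathsf a,\mathsf b,\mathsf z$. State $\mathsf z$ is absorbing and has cost 1. State $\mathsf b$ has cost 0, moves to $\mathsf z$ with probability $1-\alpha$, and otherwise stays put. Its truncated cost is

$$W=\sum_{k<N}\alpha^k(1-\alpha^k)=\omega H,\qquad\text{where}\quad\omega=\frac{(1-\eta)(\alpha-\eta)}{1+\alpha}\in[0.48,\,0.5].$$

State $\mathsf a$ has two actions, both of cost

$$c=\frac{\omega+\eta/4}{1-\eta}\le\frac12-\frac\eta2+\frac{\eta}{4(1-\eta)}\le\frac12.$$

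The first action, *stay*, remains at $\mathsf a$. The second, *drift*, moves to $\mathsf b$ with probability $1-\alpha$ and otherwise remains at $\mathsf a$.

Under *stay*, $V^\mu(\mathsf a)=W+D_+$, where $D_+=\eta H/4$. Under *drift*, write $V^\mu(\mathsf a)=W-D_-$ and $\pi=(P_\mu^Ng_\mu)(\mathsf a)$. The number $\pi$ is at least the probability of reaching $\mathsf z$ within $N$ transitions, so

$$\pi\ge1-\eta-N(1-\alpha)\alpha^{N-1}\ge1-\eta-\frac{\eta\log(1/\eta)}{\alpha}\ge0.94.$$

Equation (3) at $\mathsf a$ reads $c+\alpha(W-\alpha D_-)-(W-D_-)=\eta\pi$. Since $c-\omega=\eta(c+1/4)$, we obtain

$$(1-\alpha^2)D_-=\eta(\pi-c-1/4)\ge0.19\,\eta.$$

Thus $D_-\ge0.095\,\eta H$, and $x^*=D_-/(D_++D_-)$ exceeds $1/4$.

The policy $\mu_t$ stays exactly when $\chi_t=[J_t(\mathsf a)\le J_t(\mathsf b)]$ equals 1. Let $x_0=0$ and $x_{t+1}=(1-\gamma_t)x_t+\gamma_t\chi_t$, with $\gamma_t/n$ in place of $\gamma_t$ for the single-state version. By (2),

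$$J_t(\mathsf a)-J_t(\mathsf b)-(D_++D_-)(x_t-x^*)\to0.$$

For any $\epsilon>0$ and large $t$, the inequality $x_t<x^*-\epsilon$ therefore forces $\chi_t=1$, and $x_t$ moves toward 1. The stepsizes vanish and have infinite sum, so $\liminf x_t\ge x^*$.

Now add gates $0,\dots,M$, where $M=\lceil H\rceil$, and let $\Delta=\min\{1,\eta H\}/20$. At each gate, the first two actions cost $\omega$ and lead to $\mathsf a$ and $\mathsf b$, respectively. At gate $m\ge1$, a third action, *pass*, costs $\omega-\Delta$ and leads to gate $m-1$.

A gate that does not pass chooses $\mathsf a$ exactly when $\chi_t=1$. By (3) and the identity $\omega+\alpha W=W$, such a gate satisfies

$$V^{\mu_t}(m)\ge W+\alpha D_+\chi_t-\eta.$$

Suppose that gate $m$ passes only finitely often. Applying (2) to $J_t(m)-\alpha D_+x_t$, and using $H\ge100$, gives

$$\liminf_{t\to\infty}J_t(m)\ge W+\alpha\eta H/16-\eta\ge W+0.051\,\eta H.$$

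The lookahead value of passing at gate $m+1$ then has limit inferior at least $W-\Delta+0.051\,\alpha\eta H>W$. The lookahead value of moving to $\mathsf b$ tends to $W$. Hence gate $m+1$ also passes only finitely often. Gate 0 cannot pass, so eventually no gate does, and then $J^{\mu_t}(M)\ge\omega+\alpha W=W$.

Let $\beta=\alpha^M<0.37$. The true cost from $\mathsf b$ is at most $W+\eta H$. Passing $M$ times and then moving to $\mathsf b$ therefore costs at most $W-(1-\beta)\Delta H+\beta\eta H$. Since $\eta\le\Delta/5$, for all large $t$,

$$\ell(\mu_t)\ge(1-\beta)\Delta-\beta\eta\ge\Delta/2\ge\Lambda/40.\qquad\blacksquare$$

One may hope to do better by correcting the truncated sum, for instance by dividing it by $1-\eta$, or by extrapolating the last observed cost. Both corrections are exact when the cost is constant. More generally, call a function $F:[0,1]^N\to\Re$ *calibrated* if $F(c,\dots,c)=cH$ for all $c\in[0,1]$. We do not assume linearity, continuity or monotonicity.

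**Proposition 7** *Suppose that $\alpha\ge0.99$ and $\alpha^N\le0.01$. Consider the synchronous method with sample averaging, in which the truncated sum is replaced by a calibrated function $F$ of the $N$ observed costs. There is a deterministic problem on which $\limsup_t\ell(\mu_t)\ge\Lambda/10$, for every $J_0$ and however ties are broken.*

**Proof** For $0\le k\le N$, let *path $k$* be a path without decisions, with cost $1/2$ for $N-k$ stages and cost 1 thereafter. Its true cost is $v_k=H(1+\alpha^{N-k})/2$. Let $F_k$ be its estimate, so that $F_0=H/2$. Choose an integer $r$, with $1\le r<N$, such that $0.49<\alpha^{N-r}\le1/2$.

Suppose first that $|F_k-v_k|>H/10$ for some $k\le r$. Let $c=v_k/H\pm1/10$, with the sign of $F_k-v_k$. Consider a state that can move, at zero cost, either to path $k$ or to an absorbing state of cost $c$. For every $t\ge1$ the method makes the worse choice, and its loss is $\alpha/10\ge\Lambda/10$.

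We may thus assume that $|F_k-v_k|\le H/10$ for all $k\le r$. Then

$$\sum_{k<r}\alpha^k\Big(\frac12+\alpha F_{k+1}-F_k\Big)=\alpha^r\Big(F_r-\frac H2\Big)\ge\alpha^rH\Big(\frac{\alpha^{N-r}}2-\frac1{10}\Big)\ge\frac{\eta H}4.$$

Hence, for some $k<r$, the numbers $f=F_k$ and $\bar q=\frac12+\alpha F_{k+1}$ satisfy $\bar q-f\ge\eta/4$. Moreover, $\omega=(1-\alpha)\bar q$ lies in $[0.4,0.85]$. Define the action *exit* to cost $1/2$ and lead to path $k+1$. Its lookahead value is $\bar q$ for $t\ge1$, but a trajectory that begins with it yields the estimate $f$.

Introduce states $\mathsf a_1,\dots,\mathsf a_L$. At $\mathsf a_l$, one may exit, or loop at a cost $c_l\in[\omega+0.2\eta,\ \omega+0.24\eta]$. If the loop was chosen in $n_t$ of the first $t$ iterations, its lookahead value is

$$c_l+\alpha\Big(\frac{n_t}t\,c_lH+\Big(1-\frac{n_t}t\Big)f\Big).$$

This is below $\bar q$ when $n_t=0$, and is at least $\bar q+0.2\eta H$ when $n_t=t$. It therefore equals $\bar q$ at a unique frequency $\xi_l\in(0,1)$, which is a continuous, strictly decreasing function of $c_l$. Choose the costs so that $1,\xi_1,\dots,\xi_L$ are linearly independent over the rationals.

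For $t\ge1$, the loop is chosen exactly when $n_t<\xi_lt$. Whichever action was taken at $t=0$, induction gives $n_{t+1}=\lceil\xi_lt\rceil$. Thus, for $t\ge2$, state $\mathsf a_l$ loops exactly when the fractional part of $\xi_lt$ is below $\xi_l$.

By Weyl's theorem, rational independence implies that $(\xi_1t,\dots,\xi_Lt)$ is uniformly distributed modulo 1 (Kuipers & Niederreiter, 1974). The iterations in which no $\mathsf a_l$ loops therefore have limiting frequency $p=\prod_l(1-\xi_l)$. The $\xi_l$ have a positive lower bound independent of $L$, so we can take $L$ large enough that

$$(1-p)(\bar q+0.2\eta H)+pf\ge\bar q+\eta H/6.$$

Add gates $0,\dots,M$, and let $\Delta=\min\{1,\eta H\}/7$. Each gate may exit, or move to any $\mathsf a_l$ at cost $c_l$. Gate $m\ge1$ may also pass to gate $m-1$ at cost $\omega-\Delta$.

Moving to $\mathsf a_l$ has the same lookahead value as looping at $\mathsf a_l$. A gate that does not pass therefore moves to a looping state whenever there is one, and observes $c_lH$. Otherwise it exits and observes $f$. If gate $m$ passes only finitely often, it follows that $\liminf J_t(m)\ge\bar q+\eta H/6$. The lookahead value of passing at gate $m+1$ then has limit inferior at least $\bar q-\Delta+\alpha\eta H/6>\bar q$. By induction, eventually no gate passes.

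Consequently, $J^{\mu_t}(M)\ge\omega H$ infinitely often, whereas $J^*(M)\le(\omega-\Delta+\alpha^M)H$. The loss in those iterations is at least $\Delta-\alpha^M$, which exceeds $\Lambda/10$ for large $M$. ∎

## 5. Optimistic Policy Iteration Based on Boltzmann Selection

In the preceding lower bounds, arbitrarily small changes in the estimates switch the actions at several states together. We now remove this discontinuity.

Fix a temperature $\tau>0$. Let $\mu_t$ be the randomized policy that, independently at each visit to $i$, chooses $u$ with probability proportional to $\exp(-q_t(i,u)/\tau)$. We define $g_\mu$ and $P_\mu$ by averaging over the actions, so that (1) and (3) remain valid. Let $h=\tau\log U$, where $U$ is the largest number of actions at a state.

**Proposition 8** *With Boltzmann selection, for every problem and every $J_0$, both versions of (4) satisfy $\limsup_t\ell(\mu_t)\le\alpha^{N+1}+2h$, with probability 1.*

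**Proof** We use the potential that underlies smooth fictitious play (Fudenberg & Levine, 1995). Define

$$(\tilde TJ)(i)=-\tau\log\sum_u\exp\Big(-\frac1\tau\Big(g(i,u)+\alpha\sum_jp_{ij}(u)J(j)\Big)\Big).$$

This map is smooth, and its Jacobian at $J_t$ is $\alpha P_{\mu_t}$. Each component of $T_{\mu_t}J_t-\tilde TJ_t$ equals $\tau$ times the entropy of the action distribution at that state. Hence

$$\tilde TJ_t\le TJ_t\le T_{\mu_t}J_t\le\tilde TJ_t+he. \tag{11}$$

Let $X_t=\tilde TJ_t-J_t$. The iterates are bounded, so Taylor's theorem gives

$$X_{t+1}=(1-\gamma_t)X_t+\gamma_t\Big((T_{\mu_t}V^{\mu_t}-V^{\mu_t})-(T_{\mu_t}J_t-\tilde TJ_t)+(\alpha P_{\mu_t}-I)w_t+O(\gamma_t)\Big).$$

Unlike the recursion in Proposition 1, this is an equality, and it bounds $X_t$ on both sides. By (2), (3) and (11), for any $\epsilon>0$ and large $t$,

$$-(h+\epsilon)e\le X_t\le(\eta+\epsilon)e.$$

The left inequality gives $J_t\le TJ_t+(h+\epsilon)e$, and repeated application of $T$ yields $J_t\le J^*+H(h+\epsilon)e$. By (11),

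$$T_{\mu_t}J_t\le J^*+\big(\alpha H(h+\epsilon)+h\big)e.$$

The right inequality gives $T_{\mu_t}J_t\le J_t+(\eta+h+\epsilon)e$. Using (1), we conclude that $\ell(\mu_t)\le\alpha\eta+(1+\alpha)h+2\alpha\epsilon$. ∎

The term $\alpha^{N+1}$ cannot be reduced. Consider a choice between paying $\sqrt\tau$ once and nothing afterward, and paying nothing for $N+1$ stages and 1 per stage afterward. As $\tau\to0$, the limiting probability of the second choice tends to 1, and the loss tends to $\alpha^{N+1}$.

Proposition 8 applies to the very problems constructed in Proposition 3. When $\Lambda>\alpha^{N+1}$, the asymptotic loss of the greedy method can therefore exceed the zero-temperature limit of the Boltzmann loss. For $\alpha=0.999$ and $N=6900$, the first can be above $0.998$ while the second is at most about $0.001$. Advantages of gradual policy changes are known in other settings (Kakade & Langford, 2002; Russo, 2020).

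## 6. The Model-Free Case

The exact bound also holds for the method based on Q-values. Here $\mu_t(i)$ minimizes $Q_t(i,\cdot)$. From each pair $(i,u)$, we apply $u$ and then follow $\mu_t$ for $N$ further stages. The update is

$$Q_{t+1}(i,u)=(1-\gamma_t)Q_t(i,u)+\gamma_t\Big(g(i,u)+\alpha\sum_jp_{ij}(u)V^{\mu_t}(j)+w_t(i,u)\Big). \tag{12}$$

**Proposition 9** *For every problem and every $Q_0$, the algorithm (12) satisfies $\limsup_t\ell(\mu_t)\le\Lambda$, with probability 1. If $Q_0=g$ and $\gamma_0=1$, then for each $\epsilon>0$ there is a deterministic problem on which $\ell(\mu_t)\ge\Lambda-\epsilon$ for all large $t$. Under the same conditions, there is a deterministic problem on which $Q_t$ does not converge.*

**Proof** Define $K_t$ as in Proposition 1, and let $Y_t(i)=\min_uQ_t(i,u)$. By (2),

$$Q_t(i,u)-g(i,u)-\alpha\sum_jp_{ij}(u)K_t(j)\to0.$$

Thus $Y_t-TK_t\to0$ and $Y_t-T_{\mu_t}K_t\to0$. Since $Y_{t+1}(i)\le Q_{t+1}(i,\mu_t(i))$, Eq. (3) gives

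$$Y_{t+1}(i)-K_{t+1}(i)\le(1-\gamma_t)\big(Y_t(i)-K_t(i)\big)+\gamma_t\big(\eta+w_t(i,\mu_t(i))\big).$$

Hence $\limsup(Y_t-K_t)\le\eta e$, and Lemma 2 proves the upper bound.

On a deterministic problem with $Q_0=g$, induction shows that $Q_t$ equals the array $q_t$ of lookahead values produced by (4) from $J_0=0$. The constructions in Propositions 3 and 5 prove the remaining claims. ∎

## 7. Discussion and Conclusions

Two of the ways to make trajectories finite that Tsitsiklis (2002) suggests turn out to behave very differently. Random geometric termination gives unbiased estimates and preserves convergence to $J^*$, with trajectories of mean length $H$. Deterministic truncation can destroy convergence at every length, and needs about $H\log H$ stages to guarantee any fixed nontrivial loss. In the range covered by Proposition 7, no calibrated function of the observed costs improves the worst-case loss by more than a constant factor.

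Our lower bounds do not cover estimators that complete the trajectory with the current estimate at its last state, such as those of Winnicki and Srikant (2023). They are also worst-case statements. All of the examples use exact relations among the costs, and we make no claim about generic problems.

Several questions remain. The example that approaches $\Lambda$ has a number of states exponential in $N$, and we do not know whether the exact constant can be approached with polynomially many. For the single-state version, we have determined the worst case only within a factor of 40, and only in the range of Proposition 6. Finally, it would be useful to know how much of the extra loss survives a small random perturbation of the costs.

## References

[1] Bertsekas, D. P., & Tsitsiklis, J. N. *Neuro-Dynamic Programming.* Athena Scientific, 1996.

[2] Brown, G. W. Iterative Solution of Games by Fictitious Play. In *Activity Analysis of Production and Allocation*, Wiley, 1951.

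[3] Chen, Y. On the Convergence of Optimistic Policy Iteration for Stochastic Shortest Path Problem. arXiv:1808.08763, 2018.

[4] Chen, Y. Scalar-Stepsize Nonuniform Monte Carlo Optimistic Policy Iteration. arXiv:2606.15978, 2026.

[5] Fudenberg, D., & Kreps, D. M. Learning Mixed Equilibria. *Games and Economic Behavior*, 5:320–367, 1993.

[6] Fudenberg, D., & Levine, D. K. Consistency and Cautious Fictitious Play. *Journal of Economic Dynamics and Control*, 19:1065–1089, 1995.

[7] Gaunersdorfer, A., & Hofbauer, J. Fictitious Play, Shapley Polygons, and the Replicator Equation. *Games and Economic Behavior*, 11:279–303, 1995.

[8] Hernández-Lerma, O., & Lasserre, J. B. Error Bounds for Rolling Horizon Policies in Discrete-Time Markov Control Processes. *IEEE Transactions on Automatic Control*, 35:1118–1124, 1990.

[9] Kakade, S., & Langford, J. Approximately Optimal Approximate Reinforcement Learning. In *Proceedings of ICML*, 2002.

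[10] Kuipers, L., & Niederreiter, H. *Uniform Distribution of Sequences.* Wiley, 1974.

[11] Lesner, B., & Scherrer, B. Tight Performance Bounds for Approximate Modified Policy Iteration with Non-Stationary Policies. arXiv:1304.5610, 2013.

[12] Liu, J. On the Convergence of Reinforcement Learning with Monte Carlo Exploring Starts. *Automatica*, 129, 2021.

[13] Oliviers, O., & Vinnicombe, G. Convergence of Monte Carlo Optimistic Policy Iteration: Beyond Uniform State-Action Updates. arXiv:2606.10580, 2026a.

[14] Oliviers, O., & Vinnicombe, G. Exploring Starts Are Not Enough: Counterexamples and a Fix for Monte Carlo Exploring Starts. arXiv:2606.15247, 2026b.

[15] Russo, D. Approximation Benefits of Policy Gradient Methods with Aggregated States. arXiv:2007.11684, 2020.

[16] Shapley, L. S. Some Topics in Two-Person Games. In *Advances in Game Theory*, Princeton University Press, 1964.

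[17] Tsitsiklis, J. N. On the Convergence of Optimistic Policy Iteration. *Journal of Machine Learning Research*, 3:59–72, 2002.

[18] Winnicki, A., & Srikant, R. On the Convergence of Policy Iteration-Based Reinforcement Learning with Monte Carlo Policy Evaluation. In *Proceedings of AISTATS*, 2023.
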